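# A Short Proof of the Regret Bound for Bandit Search in Smooth Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Bandit Algorithm for Smooth Trees* (BAST) of Coquelin and Munos [5] has, with high probability, a pseudo-regret that stays bounded over time. The known proof solves an implicit inequality for the number of visits of a node and then converts visits into regret. We bound the regret directly, by one inequality per node which is linear in the numbers of visits of the leaves. The two terms of the regret bound are this inequality at two values of a free parameter. The argument uses only Hoeffding's lemma and Ville's inequality. It gives the theorem with its stated constants, and improves its second term from order $\eta^{-2-c}$ to order $\eta^{-1-c}$.

## 1 Introduction

BAST [5] is a tree search method based on Upper Confidence Bounds [2]. It uses the smoothness of the rewards to stop exploring a poor branch before all its leaves have been evaluated. This paper gives a simpler proof of its regret bound, the main result of [5].

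Consider a binary tree of depth $D\ge1$, with $N=2^{D+1}-1$ nodes. A node $i$ has depth $d_i$, children $\mathcal C(i)$, and a set $\mathcal L(i)$ of leaves in its sub-tree. Each visit of a leaf $j$ produces a fresh sample from a law on $[0,1]$ with mean $\mu_j$. For any node, let $\mu_i\stackrel{\text{def}}{=}\max_{j\in\mathcal L(i)}\mu_j$ and $\Delta_i\stackrel{\text{def}}{=}\mu^*-\mu_i$, where $\mu^*$ is the largest mean. The node is *sub-optimal* if $\Delta_i>0$.

After $n$ rounds, $n_i$ denotes the number of visits of $i$, and $X_i$ the average reward of these visits. The *pseudo-regret* is $\bar R_n\stackrel{\text{def}}{=}\sum_{j\text{ leaf}}n_j\Delta_j$.

The parameters of BAST are $\beta\in(0,1)$ and smoothness coefficients $\delta_0,\dots,\delta_{D-1}>0$. We set $\delta_D\stackrel{\text{def}}{=}0$ and

$$U_i\stackrel{\text{def}}{=}X_i+\delta_{d_i}+c_{n_i},\qquad c_m\stackrel{\text{def}}{=}\sqrt{\frac{\log(2Nm(m+1)/\beta)}{2m}},$$

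with $U_i=+\infty$ if $n_i=0$.

---
**Algorithm 1** BAST

**for** $t\ge1$ **do**

- Set $B_i=U_i$ at the leaves, and $B_i=\min\{U_i,\max_{j\in\mathcal C(i)}B_j\}$ at the other nodes.
- From the root, move repeatedly to a child with the largest $B$ value, until a leaf $I_t$ is reached.
- Receive a reward $x_t$ from $I_t$.

**end for**

---

For $\eta>0$, let $J_\eta$ be the set of leaves with $\Delta_j\le\eta$. Suppose that $\delta_d=\delta\gamma^d$ for $d<D$, where $0<\gamma<1$, and write $c\stackrel{\text{def}}{=}\log2/\log(1/\gamma)$. Under a smoothness assumption $A_\eta$, recalled in Section 2, Theorem 4 of [5] states that with probability at least $1-\beta$, for all $n\ge1$,

$$\bar R_n\le\sum_{j\in J_\eta,\,\Delta_j>0}\frac6{\Delta_j}\log\frac{4N}{\Delta_j^2\beta}+\frac{54(3\delta)^c}{\eta^{2+c}}\log\frac{4N}{\eta^2\beta}.\tag{1}$$

The only proof of (1) that we know is the original one. It applies Azuma's inequality along the random visit times of each node. It then solves an inequality of the form $m\le w\log(2Nm(m+1)/\beta)$ for the number $m$ of visits, first at the leaves and then at inner nodes. The solution is stated without derivation in [5], and is obtained by repeated substitution, with larger constants, in the report [6]. Counting visits is also the method of the later analysis of HOO [4] and of the unified treatment of optimistic algorithms in [10].

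We keep two ideas of [5]: optimism along an optimal path, and cutting the tree at the first depth where $\delta_d\le\eta/3$. The separation of $U$ and $B$ values, and their comparison along a trajectory, follow [4, 3]. That a region with gap $\eta$ should cost about $1/\eta$ is familiar from [9, 4]. Linear boundaries for martingales are classical (see the survey [8]), and so is bounding a logarithm by a tangent line (see e.g. [1]). Our contribution is to combine these into a linear inequality for the regret inside a node, so that no visit count has to be solved for.

Section 2 proves this inequality. Section 3 deduces the two theorems of [5] on BAST, each by a choice of parameters.

**Preliminaries and additional notations** The noise collected at node $i$ is

$$S_i\stackrel{\text{def}}{=}\sum_{t\le n:\ I_t\in\mathcal L(i)}(x_t-\mu_{I_t}).$$

As with $n_i$, the dependence on $n$ is left implicit. When $n_i\ge1$, the definition of $U_i$ reads

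$$n_i(U_i-\mu^*)=S_i+n_ic_{n_i}-\sum_{j\in\mathcal L(i)}n_j(\Delta_j-\delta_{d_i}).\tag{2}$$

We use two classical facts. *Hoeffding's lemma* [7] says that a random variable $x\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda(x-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$. *Ville's inequality* [11] says that a non-negative supermartingale started at $1$ ever reaches a level $z>0$ with probability at most $1/z$.

**Proposition 1.** *For any node $i$, any $a,b>0$ and either sign,*
$$\mathbb P(\exists n:\ \pm S_i\ge an_i+b)\le e^{-8ab}.$$

*Proof.* The leaf $I_t$ is chosen before $x_t$ is drawn, so $\exp(8a(\pm S_i-an_i))$ is a supermartingale in $n$, by Hoeffding's lemma with $\lambda=\pm8a$. Apply Ville's inequality. □

## 2 Regret inside a node

The two smoothness assumptions of [5] are the following.

**Assumption $A^*$:** there is a path $P^*$ from the root to an optimal leaf such that $\Delta_j\le\delta_{d_i}$ for all $i\in P^*$ and $j\in\mathcal L(i)$.

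**Assumption $A_\eta$:** whenever $\Delta_i\le\eta$, we have $\Delta_j\le\Delta_i+\delta_{d_i}$ for all $j\in\mathcal L(i)$.

Clearly $A_\eta$ implies $A^*$. Suppose that we forgive a regret of $\delta_{d_i}+\epsilon$ at every visit of a node $i$. The next result says that what remains never exceeds

$$\Phi(\epsilon)\stackrel{\text{def}}{=}\frac1\epsilon\log\frac{2N}{\epsilon^2\beta}.$$

**Theorem 1.** *Assume $A^*$. Fix a set $K$ of sub-optimal nodes and numbers $\epsilon_i\in(0,1]$, $i\in K$. With probability at least $1-\beta$, for all $n$ and all $i\in K$,*

$$G_i\stackrel{\text{def}}{=}\sum_{j\in\mathcal L(i)}n_j(\Delta_j-\delta_{d_i}-\epsilon_i)\le\Phi(\epsilon_i).\tag{3}$$

*Proof.* Let $\mathcal E$ be the event that, at all times,

$$S_i\ge-n_ic_{n_i}\qquad\text{for }i\in P^*\text{ with }n_i\ge1,\tag{4}$$

$$S_i\le\frac{\epsilon_in_i}4+\frac1{2\epsilon_i}\log\frac N\beta\qquad\text{for }i\in K.\tag{5}$$

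By Proposition 1 with $a=c_m/2$ and $b=mc_m/2$ for each value $m$ of $n_i$, a given node violates (4) with probability at most $\sum_{m\ge1}e^{-2mc_m^2}=\beta/(2N)$. By the same proposition, a given node violates (5) with probability at most $\beta/N$. Since $P^*$ and $K$ are disjoint, $\mathbb P(\mathcal E)\ge1-\beta$. We work under $\mathcal E$.

By (2), (4) and $A^*$, we have $U_i\ge\mu^*$ on $P^*$. Climbing $P^*$ from its leaf gives $B_{\text{root}}\ge\mu^*$. The $B$ values cannot decrease along a trajectory, so every node about to be visited satisfies $U_i\ge B_i\ge\mu^*$.

Fix $i\in K$ and write $\epsilon=\epsilon_i$. The quantity $G_i$ changes only when $i$ is visited, and then grows by at most $1-\epsilon\le1/(4\epsilon)$. So it suffices to show that $G_i\le\Phi(\epsilon)-1/(4\epsilon)$ just before each visit. This holds at the first visit, as $G_i=0$ and $\log2>1/4$.

At a later visit, let $m=n_i\ge1$. Using in turn (2) with $U_i\ge\mu^*$, then (5) and $c_m\le\epsilon/4+c_m^2/\epsilon$, and then $m+1\le2m$, we get

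$$\begin{aligned}
G_i&\le S_i+mc_m-m\epsilon\\
&\le\frac1{2\epsilon}\log\frac N\beta+\frac1{2\epsilon}\log\frac{2Nm(m+1)}\beta-\frac{m\epsilon}2\\
&\le\frac1\epsilon\log\frac{2Nm}\beta-\frac{m\epsilon}2
\;=\;\Phi(\epsilon)+\frac1\epsilon\Big(\log(m\epsilon^2)-\frac{m\epsilon^2}2\Big).
\end{aligned}$$

Finally, $\log y-y/2\le\log2-1<-1/4$ for all $y>0$. □

## 3 Bounds for BAST

To compare constants with [5], note that for $0<g\le1$,

$$2\Phi(g/2)=\frac4g\log\frac{8N}{g^2\beta}\le\frac6g\log\frac{4N}{g^2\beta},\tag{6}$$

because $8u\le(4u)^{3/2}$ for $u\ge1$.

We first recover the bound on the numbers of visits, Theorem 3 of [5]. It will not be needed for the regret.

**Theorem 2.** *Assume $A^*$. For a sub-optimal node $i$, write $g_i=\Delta_i-\delta_{d_i}$, and define $N_i$ recursively as the smallest of the following quantities that apply:*

$$\frac6{g_i^2}\log\frac{4N}{g_i^2\beta}\quad\text{if }g_i>0,\qquad\qquad\sum_{j\in\mathcal C(i)}N_j\quad\text{if $i$ is not a leaf.}$$

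*With probability at least $1-\beta$, we have $n_i\le N_i$ at all times, for all sub-optimal nodes $i$.*

*Proof.* Take $K=\{i:g_i>0\}$ and $\epsilon_i=g_i/2$. Then $n_ig_i/2\le G_i\le\Phi(g_i/2)$, and (6) gives the first bound. The second follows from $n_i=\sum_{j\in\mathcal C(i)}n_j$, going up from the leaves. □

We now come to the main result.

**Theorem 3.** *Let $0<\eta\le1$, and assume $A_\eta$ with $\delta_d=\delta\gamma^d$ for $d<D$. With probability at least $1-\beta$, for all $n\ge1$,*

$$\bar R_n\le\sum_{j\in J_\eta,\,\Delta_j>0}\frac4{\Delta_j}\log\frac{8N}{\Delta_j^2\beta}+\frac{18(3\delta)^c}{\eta^{1+c}}\log\frac{18N}{\eta^2\beta}.\tag{7}$$

*In particular, (1) holds.*

Indeed, (7) implies (1) term by term, by (6) and because $18u\le(4u)^3$ for $u\ge1$. The coarser form given in [5] also follows, since the sum in (1) is at most $\frac{6|J_\eta|}\Delta\log\frac{4N}{\Delta^2\beta}$, where $\Delta$ is the smallest positive gap.

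*Proof.* Call a leaf *bad* if $\Delta_j>\eta$. Let $h\le D$ be the first depth with $\delta_h\le\eta/3$, which exists since $\delta_D=0$. Let $H$ be the set of nodes $i$ of depth $h$ such that $\mathcal L(i)$ contains a bad leaf. Every $i\in H$ has $\Delta_i>2\eta/3$, for otherwise $A_\eta$ would give $\Delta_j\le\eta$ on all of $\mathcal L(i)$.

In particular, the root is not in $H$. So if $H$ is non-empty, then $h\ge1$ and $\delta\gamma^{h-1}>\eta/3$. Since $\gamma^{-c}=2$, this gives $2^{h-1}<(3\delta/\eta)^c$. In all cases, $|H|\le2(3\delta/\eta)^c$.

Apply Theorem 1 once, with $K$ the union of the following two disjoint sets.

- *The sub-optimal leaves $j\in J_\eta$, with $\epsilon_j=\Delta_j/2$.* Here (3) reads $n_j\Delta_j\le2\Phi(\Delta_j/2)$.
- *The nodes $i\in H$, with $\epsilon_i=\eta/3$.* The coefficient of $n_j$ in (3) is at least $\Delta_j-2\eta/3$. This is positive for all $j\in\mathcal L(i)$, and at least $\Delta_j/3$ if $j$ is bad. Hence the bad leaves of $\mathcal L(i)$ contribute at most $3\Phi(\eta/3)$ to $\bar R_n$.

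Summing,

$$\bar R_n\le\sum_{j\in J_\eta,\,\Delta_j>0}2\Phi(\Delta_j/2)+3|H|\,\Phi(\eta/3),$$

which gives (7). □

**Remark 1.** *Nothing is lost by taking $\eta\le1$. For $\eta>1$ no leaf is bad, and the same proof bounds $\bar R_n$ by the first sum alone. Thus (1) holds whenever its last term is non-negative, that is, for $\eta^2\le4N/\beta$. Larger values of $\eta$ must be excluded from (1), since its right-hand side is then negative on a tree whose leaves are all optimal.*

**Remark 2.** *Carried out as written, the proof in [5] yields the second term $108(3\delta)^c\eta^{-2-c}\log(36N/(\eta^2\beta))$: a factor $2$ from the number of nodes and a factor $9$ inside the logarithm are dropped along the way. Theorem 3 shows that the stated constants are nevertheless valid. The gain comes from (3), which charges each visit its own gap, where a count of visits charges it $1$.*

## 4 Conclusion

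Both guarantees for BAST follow from the linear inequality (3), which treats leaves and inner nodes alike. Its proof needs no re-indexing of rewards by visit times. The implicit inequality for the number of visits is replaced by the maximum of $\log y-y/2$. The regret bound is then a weighted sum of instances of (3), with a second term smaller than the original one by a factor $\eta$.

## References

[1] A. Antos, V. Grover and Cs. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411, 2010.

[2] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] M. G. Azar, A. Lazaric and E. Brunskill. Online stochastic optimization under correlated bandit feedback. *ICML*, 2014. arXiv:1402.0562.

[4] S. Bubeck, R. Munos, G. Stoltz and Cs. Szepesvári. $\mathcal X$-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695, 2011.

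[5] P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007. arXiv:1408.2028.

[6] P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. INRIA research report, 2007. arXiv:cs/0703062.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17, 2020. arXiv:1808.03204.

[9] R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

[10] V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: a simple unifying theorem. arXiv:2512.18409, 2025.

[11] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
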